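\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cT}{\mathcal T}
\newcommand{\cP}{\mathcal P}
\newcommand{\cN}{\mathcal N}

\begin{document}
\begin{frontmatter}

\title{Small-Set Vertex Expansion via Partial Path Interception:
An \(n^{1/4+\varepsilon}\)-Approximation Without Size Violation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Small-set vertex expansion asks for a set of at most \(k\) vertices with
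the fewest outside neighbors per vertex.
For general \(k\), the best known algorithm on \(n\)-vertex graphs has
ratio \(\widetilde O(\sqrt n)\) and may exceed the size bound.
For every fixed \(\varepsilon>0\), we give a deterministic polynomial-time
\(O(n^{1/4+\varepsilon})\)-approximation that respects the size bound.
The exponent is optimal under the Hypergraph Dense-vs-Random conjecture.
We obtain the same ratio for small-set expansion in directed graphs.
Both algorithms follow from one theorem.
In a digraph with \(N\) vertices and \(n\) terminals, and for fixed
\(\varepsilon,\delta\in(0,1)\), one can find a set containing between
\((1-\delta)k\) and \(k\) terminals whose outgoing arcs cost
\(O(n^{1/4}N^\varepsilon)\) times those of the cheapest set with exactly
\(k\) terminals.
The proof reduces this two-sided constraint to partial path interception
in acyclic graphs, which we approximate within
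\(O(n^{1/4+\varepsilon}\log^{O(1/\varepsilon)}N)\) by means of a partition
theorem for single-sink flows.
\end{abstract}

\begin{keyword}
Small-set expansion \sep vertex expansion \sep directed cuts \sep
partial path interception \sep approximation algorithms
\MSC[2020] 68W25 \sep 68R10 \sep 90C27 \sep 05C85
\end{keyword}
\end{frontmatter}

\section{Introduction}
\label{sec:introduction}

Partial path interception (PPI) asks for a cheapest vertex set that
separates at least \(t\) of \(n\) terminals from the sink of a directed
acyclic graph.
\citet{xu2026} derives it as the exact storage problem for caching under
premise erasures.
That paper gives a randomized
\(\min\{t,\widetilde O(\sqrt n)\}\)-approximation and transfers a
conditional lower bound of about \(n^{1/4}\) from minimum \(k\)-union.

The same gap occurs in a basic partitioning problem.
Write \(\cN(S)\) for the set of vertices outside \(S\) with a neighbor in
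\(S\).
\emph{Small-set vertex expansion} (SSVE) is the problem
\[
  \min_{1\le |S|\le k}\frac{|\cN(S)|}{|S|}.
\]
\citet{cdm2017} approximate its bipartite version within
\(O(n^{1/4+\varepsilon})\).
For general graphs they obtain \(\widetilde O(\sqrt n)\), with an output
of up to \((1+\varepsilon)k\) vertices.

There are two obstacles between the bipartite problem and SSVE.
The first is already present in PPI: an optimal cut may meet a long path
anywhere, so a terminal has no fixed neighborhood that must be paid for.
The second is that SSVE has no sink and bounds the size from above.
A cheap set that is too large may have no cheap subset of the right size.
We overcome both obstacles at an arbitrarily small cost in the exponent.

\subsection{Problem and contributions}

Consider a digraph with \(N\) vertices, arc costs
\(c(e)\in\mathbb Q_{\ge0}\cup\{\infty\}\), and a set \(U\) of \(n\)
terminals.
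Let \(\partial S\) be the set of arcs leaving a vertex set \(S\), and put
\(\|S\|:=|S\cap U|\).

\begin{theorem}[Directed cuts of prescribed size]
\label{thm:main}
Fix \(\varepsilon,\delta\in(0,1)\).
There is a deterministic polynomial-time algorithm that, given such a
digraph and an integer \(1\le k\le n\), returns a vertex set \(S\) with
\[
  (1-\delta)k\le\|S\|\le k,
  \qquad
  c(\partial S)\le O(n^{1/4}N^\varepsilon)\cdot
  \min_{\|S^*\|=k}c(\partial S^*).
\]
\end{theorem}

Some slack \(\delta\) is necessary unless \(\mathrm P=\mathrm{NP}\),
because it is NP-hard to decide whether a digraph has a bisection with no
outgoing arc \citep{fy2003}.
The theorem and its proof yield the following results, for every fixed
\(\varepsilon>0\).

\begin{enumerate}[leftmargin=6mm]
\item
\emph{Small-set expansion.}
SSVE, with or without vertex costs, and directed small-set expansion have
\(O(n^{1/4+\varepsilon})\)-approximations on \(n\)-vertex graphs.
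For hypergraphs with \(n\) vertices and \(M\) hyperedges, the ratio is
\(O(n^{1/4}(n+M)^\varepsilon)\).
In each case the output has at most \(k\) vertices
(Corollary~\ref{cor:sse}).

\item
\emph{Partial path interception.}
Weighted PPI on \(N\)-vertex DAGs has an
\(O(n^{1/4+\varepsilon}\log^{O(1/\varepsilon)}N)\)-approximation that
meets the coverage demand in full (Corollary~\ref{cor:ppi}).

\item
\emph{Conditional optimality.}
Under the Hypergraph Dense-vs-Random conjecture, the exponent \(1/4\)
cannot be lowered for SSVE or in Theorem~\ref{thm:main}
(Proposition~\ref{prop:lower}).
\end{enumerate}

\subsection{Related work}

\paragraph*{Small-set expansion and unbalanced cuts}
For edge cuts in undirected graphs, the tree decompositions of
\citet{racke2008} give an \(O(\log n)\)-approximation for every prescribed
size.
For vertex and hypergraph expansion, \citet{lm2016} give bicriteria
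algorithms whose ratio is polylogarithmic when
\(k\ge n/\operatorname{polylog}n\).
The best published ratio for SSVE that we know to hold for all \(k\) is
the bicriteria bound of \citet[Theorem~1.9]{cdm2017}.
Lagrangian minimum cuts, which we use in Section~\ref{sec:general}, were
applied to unbalanced cuts by \citet{hkps2005}.

\paragraph*{Minimum union and submodular minimization}
The algorithm of \citet{xu2026} treats separation cost as a monotone
submodular function.
With value queries alone, its square-root ratio is essentially best
possible \citep{sf2011}.
Our algorithm also uses the paths of maximum flows.
It alternates between selecting terminals by a guessed cut arc and
enlarging the selection.
These steps are modeled on the hair and backbone steps of the log-density
method \citep{bccfv2010,cdm2017}, although we do not call either
algorithm.

\paragraph*{Partition reductions}
A \(D\)-colorable gammoid reduces to a \((2D-2)\)-colorable partition
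matroid for \(D\ge2\) \citep{bsy2021}, and the reduction is computable in
polynomial time \citep{lmp2021}.
Confluent flows give related partitions \citep{cklrsv2007}.
In these results each terminal uses one path.
Theorem~\ref{thm:partition} is an approximate analogue for terminals with
many disjoint paths, which arise when costs are arbitrary.
Its entropy potential comes from the analysis of cut-matching games
\citep{kkov2007}.

\paragraph*{Expander hierarchies}
Directed expander hierarchies are due to \citet{bbst2024}.
\citet{hjs2026} use them to approximate the flows of a digraph by those of
a DAG.
Lemma~\ref{lem:order} and the DAG in Proposition~\ref{prop:rooted} are
versions of their constructions with constantly many levels; we include
short deterministic proofs.
The new step in Section~\ref{sec:general} is the use of the hierarchy to
control the size of a cut from both sides.

\subsection{Organization}

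Section~\ref{sec:model} fixes notation.
Section~\ref{sec:partition} proves the partition theorem, and
Section~\ref{sec:ppi} applies it to acyclic graphs.
Section~\ref{sec:general} proves Theorem~\ref{thm:main}.
Section~\ref{sec:sse} derives the expansion results and the lower bound.
Section~\ref{sec:discussion} discusses what remains open.

\section{Model and Preliminaries}
\label{sec:model}

Throughout, \(h\ge3\) is a fixed integer.
Hidden constants and the degrees of polynomial running times may depend
on \(h\) and \(\delta\).

\subsection{Cuts and Cost Rounding}

A \emph{multigraph} is a loopless digraph with unit-cost arcs, possibly
parallel.
Its \emph{size} \(m\) is the number of vertices plus the number of arcs.

\begin{definition}[Rooted problem]
The input is a multigraph, a root \(q\), a set of \(n\) terminals not
containing \(q\), and an integer \(0\le t\le n\).
The task is to minimize \(|\partial S|\) subject to \(q\notin S\) and
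\(\|S\|\ge t\).
\end{definition}

\begin{lemma}[Cost rounding]
\label{lem:rounding}
Let \(\mathcal F\) be a family of vertex sets in a digraph with \(N\ge3\)
vertices, and suppose that
\(\OPT:=\min_{S\in\mathcal F}c(\partial S)\) is finite.
Without knowing \(\mathcal F\), one can construct at most \(N^2\)
multigraphs of size at most \(N^9\) by duplicating and deleting arcs.
In one of them, every set \(S\) satisfying
\[
  |\partial S|\le
  \alpha\max\Bigl\{1,\min_{S'\in\mathcal F}|\partial S'|\Bigr\}
\]
for some \(\alpha\le N\) has original cost at most \(2\alpha\,\OPT\).
\end{lemma}

\begin{proof}
Delete loops, merge parallel arcs, and try every value \(c_0\) for the
largest arc cost in an optimal cut, with \(c_0=0\) if \(\OPT=0\).

For \(c_0=0\), delete the zero-cost arcs and take \(N^6\) copies of every
other arc.
Then \(|\partial S|\le N\) forces cost zero.

For \(c_0>0\), take \(\min\{N^6,\lceil N^2c(e)/c_0\rceil\}\) copies of
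each arc \(e\).
The optimal cut now has at most \(2N^2\OPT/c_0\le2N^4\) arcs.
Hence \(|\partial S|\le2\alpha N^2\OPT/c_0<N^6\).
No arc leaving \(S\) was therefore capped, and
\(c(\partial S)\le c_0|\partial S|/N^2\le2\alpha\,\OPT\).
\end{proof}

\subsection{Routings}
\label{subsec:routings}

Until the end of Subsection~\ref{subsec:unroutable}, fix an acyclic
multigraph of size \(m\), a root \(q\), integers \(n\ge2\) and
\(\theta\ge1\), and a terminal set \(U\not\ni q\) with \(|U|\le n\le m\).

A \emph{routing} of \(W\subseteq U\) consists of \(\theta|W|\)
arc-disjoint paths to \(q\), of which \(\theta\) start at each terminal of
\(W\).
That terminal is the \emph{owner} of the path and of its subpaths.
For real \(\sigma>0\), a vertex set \(A\) is \emph{\(\sigma\)-thin} if
\(q\notin A\) and \(|\partial A|\le\sigma\theta\).

\begin{lemma}[Routing test]
\label{lem:test}
One maximum-flow computation finds either a routing of \(W\) or a set
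\(S\not\ni q\) with \(|\partial S|<\theta|S\cap W|\).
\end{lemma}

\begin{proof}
Join a new source to each terminal of \(W\) with capacity \(\theta\).
An integral flow of value \(\theta|W|\) decomposes into a routing.
If there is none, a minimum cut gives
\(|\partial S|+\theta|W\setminus S|<\theta|W|\).
\end{proof}

Suppose that \(W\) is partitioned into \emph{groups}, each with its own
routing.
For an arc \(e\), let \(W[e]\) be the set of owners of the routed paths
through \(e\).

\begin{lemma}[Selection by an arc]
\label{lem:select}
The set \(W[e]\) contains at most one terminal from each group.
If \(R\) is contained in a \(\sigma\)-thin set and meets \(W\), then some
arc \(e\) satisfies \(|W[e]\cap R|\ge|W\cap R|/\sigma\).
\end{lemma}

\begin{proof}
The paths of one group are arc-disjoint.
Each of the \(\theta|W\cap R|\) paths starting in \(R\) uses one of the at
most \(\sigma\theta\) arcs leaving the thin set.
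\end{proof}

Fix an integer \(\Lambda\ge1+72\ln(n\theta)\), and put
\begin{equation}
  K:=\lceil n^{1/h}\rceil,
  \qquad
  Q:=2^{12}K\Lambda^{h+1}.
  \label{eq:KQ}
\end{equation}
While these data are fixed, polynomial time means polynomial in \(m\) and
\(2^\Lambda\).
In the application, \(\Lambda=O(\log m)\).

\section{A Partition Theorem for Routed Terminals}
\label{sec:partition}

Lemma~\ref{lem:select} gives one small set that is rich in \(R\).
We need many disjoint sets of this kind that together contain a
substantial part of \(R\).
The sets \(U[e]\) may overlap heavily, because a path may have many arcs.

\begin{theorem}[Partition theorem]
\label{thm:partition}
Suppose that \(U\) is partitioned into at most \(D\le n\) routed groups,
and let \(\beta\ge1\) be rational.
In polynomial time one can compute
\begin{itemize}
\item a list of partitions of \(U\), in which every block has at most
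\(D\) terminals and at most \(\lceil\beta\rceil\) from any one group; and
\item a list of \emph{exceptional sets}, each with fewer than \(D/\beta\)
terminals.
\end{itemize}
For every \(\sigma>0\) and every nonempty \(R\subseteq U\) contained in a
\(\sigma\)-thin set, one of the following holds.
\begin{enumerate}[label=\textup{(\alph*)}]
\item In some listed partition, at least \(|R|/Q\) members of \(R\) lie in
blocks that each contain at least \(|R|/(\sigma Q)\) members of \(R\).
\item Some exceptional set contains at least \(|R|/(\sigma Q)\) members of
\(R\).
\end{enumerate}
\end{theorem}

\subsection{Mixing Along Paths}

The \emph{load} of an indexed family of paths is the largest number of its
members through one arc.
The next lemma cuts every path into few pieces, however long the path is,
and gives similar labels to pieces of the same level that share an arc.

\begin{lemma}[Mixing]
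\label{lem:mixing}
Let \(\cZ\) be a family of at most \(n\theta\) paths with load at most
\(\ell\).
In polynomial time one can cut each path into consecutive \emph{pieces},
possibly without arcs, with distinct \emph{levels} in
\(\{0,\ldots,\Lambda-1\}\).
Each piece \(x\) receives a probability distribution \(\mu_x\) on \(\cZ\)
whose values are multiples of \(2^{1-\Lambda}\).
The pieces of any one level satisfy the following.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If \(x\) and \(y\) share an arc, the total variation distance between
\(\mu_x\) and \(\mu_y\) is at most \(1/6\).
\item \(\sum_x\mu_x(z)\le1\) for every \(z\in\cZ\).
\item For a vertex set \(A\), let \(\cZ_A\) consist of the paths of \(\cZ\)
that end in \(A\). Then
\[
  \sum_{x\text{ has a vertex in }A}\mu_x(\cZ\setminus\cZ_A)
  \le\ell\,|\partial A|.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Build the pieces backward.
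Each path \(z\) begins with an open piece of level zero at its last
vertex, carrying the point mass at \(z\).
Process the arcs in reverse topological order of their tails.
At an arc \(e\), repeat the following operation while possible.
Take two paths through \(e\) whose open pieces have the same level \(j\)
and distributions at distance more than \(1/6\).
Close both pieces at the head of \(e\).
On both paths, open a piece of level \(j+1\) there, carrying the average
of the two distributions.
When no such pair remains, prepend \(e\) to the open piece of every path
through \(e\).
This ensures (i).

Let \(\bar\mu=(\mu+\mu')/2\), where \(\mu\) and \(\mu'\) have distance
\(d>1/6\).
With entropy measured in nats, Pinsker's inequality gives
\[
  H(\bar\mu)-\frac{H(\mu)+H(\mu')}2
  =\frac{\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\mu'\|\bar\mu)}2
  \ge\frac{d^2}2>\frac1{72}.
\]
By induction, a distribution of level \(j\) has entropy at least \(j/72\),
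and its values are multiples of \(2^{-j}\).
Thus \(j\le72\ln(n\theta)\le\Lambda-1\), which also bounds the running
time.

Define a random walk from a piece \(x\) as follows.
It traverses \(x\).
If \(x\) has positive level, it then continues with one of the two pieces
that were closed when \(x\) was opened, chosen uniformly.
The walk finishes with the level-zero piece of \(z\) with probability
\(\mu_x(z)\).

Start one walk from every piece of level \(j\).
A piece of level \(i<j\) receives half of the walks from each of at most
two pieces of level \(i+1\).
Hence every piece is traversed by at most one walk in expectation.
At level zero this is (ii).
It also shows that every arc is traversed by at most \(\ell\) walks in
expectation.
A walk that visits \(A\) and ends outside \(A\) uses an arc of
\(\partial A\), which proves (iii).
\end{proof}

\subsection{Stages and Candidate Families}
\label{subsec:stages}

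We apply the following procedure to the family \(\cZ\) of all routed
paths, with the load bound \(\ell=K^h\ge D\).

Apply Lemma~\ref{lem:mixing}.
The pieces of each level form one \emph{stage}.
Within a stage, scan the arcs in topological order of their tails.
Whenever the current arc lies on at least \(\ell/K\) pieces that are not
yet bundled, make these pieces a \emph{bundle} at that arc.
The \emph{body} of a bundled piece is its part from that arc onward.
The \emph{lead} of a piece is its part before the body, or the whole piece
if it is never bundled.
The leads of a stage have load less than \(\ell/K\).
If \(\ell=K\), they have no arcs.
Otherwise, apply the procedure recursively to the leads of each stage,
with the load bound \(\ell/K\).

There are at most \(\Lambda+\cdots+\Lambda^h\le2\Lambda^h\) stages.
Every arc of every routed path lies in a body in exactly one stage.
In any stage, a routed path contributes at most one piece and at most one
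member of the current family \(\cZ\).
In particular, pieces of a stage that share an arc have owners in distinct
groups.

A \emph{\(\Theta\)-family} is an indexed family of terminal sets in which
each terminal occurs at most \(\Theta\) times, and each set has at most
\(D\) terminals and at most \(\lceil\beta\rceil\) from any one group.
Each stage produces the following objects.

\smallskip\noindent
\emph{The bundle family.}
The owner sets of the bundles form a \(\theta\)-family.

\smallskip\noindent
\emph{Exceptional sets.}
For \(z\in\cZ\) and \(u\in U\), let \(\nu_z(u)\) be the sum of
\(\mu_x(z)\) over the pieces \(x\) of the stage owned by \(u\).
Then
\begin{equation}
  \sum_u\nu_z(u)\le1,
  \qquad
  \sum_z\nu_z(u)\le\theta,
  \label{eq:nu}
\end{equation}
where the first inequality is Lemma~\ref{lem:mixing}(ii).
A group is \emph{crowded at \(z\)} if its total \(\nu_z\)-mass exceeds
\(\beta/D\).
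Fewer than \(D/\beta\) groups are crowded at \(z\).
For each arc \(e\), list the exceptional set \(L(e,z)\) of those members
of \(U[e]\) whose groups are crowded at \(z\).

\smallskip\noindent
\emph{The scale families.}
For \(0\le i<\Lambda\), put
\[
  S_{z,i}:=\{u:\ 2^{-i}\le\nu_z(u)<2^{1-i},\
  \text{the group of \(u\) is not crowded at \(z\)}\}.
\]
This set has at most \(2^i\) terminals and at most \(2^i\beta/D\) from any
one group.
List it group by group and deal it cyclically into \(\lceil2^i/D\rceil\)
parts.
For fixed \(i\), the parts obtained from all \(z\) form a
\(2^i\theta\)-family, by \eqref{eq:nu}.

\subsection{Concentration of a Thin Set}

\begin{lemma}[A rich family exists]
\label{lem:rich}
Let \(A\) be \(\sigma\)-thin, let \(R\subseteq A\cap U\), and suppose that
\(r:=|R|\ge1\).
Put \(Q_0:=128K\Lambda^{h+1}\), and call a set \(T\) \emph{rich} if
\(|T\cap R|\ge a:=r/(\sigma Q_0)\).
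Then some exceptional set is rich, or one of the constructed
\(\Theta\)-families satisfies
\begin{equation}
  \sum_{T\text{ rich}}|T\cap R|\ge\frac{\Theta r}{Q_0}.
  \label{eq:rich}
\end{equation}
\end{lemma}

\begin{proof}
The \emph{exit} of a routed path owned by a member of \(R\) is its first
arc in \(\partial A\).
Call a piece of such a path \emph{critical} if its body contains the exit.
Fix a stage with
\[
  M\ge\frac{r\theta}{2\Lambda^h}
\]
critical pieces, and let \(\cZ\) and \(\ell\) be its path family and load
bound.
Call a critical piece \(x\) \emph{leaky} if
\(\mu_x(\cZ\setminus\cZ_A)>1/3\).

\smallskip\noindent
\emph{Case 1: at least \(M/2\) critical pieces are leaky.}
Consider a bundle containing a leaky piece.
Its arc comes no later than the exit of that piece, so the tail of the arc
is in \(A\).
Hence every piece \(y\) of the bundle has a vertex in \(A\).
By Lemma~\ref{lem:mixing}(i), it also satisfies
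\(\mu_y(\cZ\setminus\cZ_A)>1/6\).
Bundles are disjoint and have at least \(\ell/K\) pieces.
Lemma~\ref{lem:mixing}(iii) therefore allows at most \(6K\sigma\theta\)
such bundles.

Those whose owner sets are not rich contain at most
\(6K\sigma\theta a\le M/4\) leaky pieces in total.
The rich ones contain at least \(M/4\ge\theta r/Q_0\), so the bundle family
satisfies \eqref{eq:rich}.

\smallskip\noindent
\emph{Case 2: at least \(M/2\) critical pieces are not leaky.}
Write \(e(x)\) for the exit of a critical piece \(x\).
For each arc \(e\) that occurs in this way, let \(\mu_e\) be the
distribution of one critical piece with exit \(e\).
Put \(\pi(z):=\sum_e\mu_e(z)\), so that
\begin{equation}
  \sum_z\pi(z)\le\sigma\theta.
  \label{eq:pi}
\end{equation}
For a non-leaky critical piece \(x\) and \(z\in\cZ_A\), give the pair
\((x,z)\) the weight
\[
  \min\{\mu_x(z),\mu_{e(x)}(z)\}.
\]
The pairs of one piece have total weight at least \(1-1/3-1/6=1/2\).

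Assign a type to each pair of positive weight.
Let \(u\) be the owner of \(x\).
The type is \emph{crowded} if the group of \(u\) is crowded at \(z\).
Otherwise it is the index \(i\) with \(u\in S_{z,i}\), which exists because
\(2^{1-\Lambda}\le\nu_z(u)\le1\).
There are at most \(2\Lambda\) types, so one has total weight
\(M'\ge M/(8\Lambda)\ge r\theta/(16\Lambda^{h+1})\).
Consequently,
\begin{equation}
  a\sigma\theta=\frac{\theta r}{Q_0}\le\frac{M'}8.
  \label{eq:Mprime}
\end{equation}

Suppose that this type is crowded.
Pieces with the same exit have distinct owners, so
\[
  M'\le\sum_{e,z}\mu_e(z)\,|L(e,z)\cap R|.
\]
By \eqref{eq:pi} and \eqref{eq:Mprime}, some \(L(e,z)\) is rich.

Suppose instead that the type is \(i\).
Let \(\omega_z\) be the total weight of its pairs with second entry \(z\).
The two terms in the definition of the weight give, respectively,
\begin{equation}
  \omega_z\le2^{1-i}|S_{z,i}\cap R|,
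  \qquad
  \omega_z\le\pi(z)\,|S_{z,i}\cap R|.
  \label{eq:omega}
\end{equation}

If \(2^i\le D\), the sets \(S_{z,i}\) are themselves the members of the
scale family.
By the second bound in \eqref{eq:omega}, the indices \(z\) for which
\(S_{z,i}\) is not rich carry weight at most \(a\sigma\theta\le M'/2\).
By the first bound, the left side of \eqref{eq:rich} is at least
\(2^{i-2}M'\).

If \(2^i>D\), observe that \(|\cZ_A|\le D\sigma\theta\).
Indeed, the members of \(\cZ_A\) lie on distinct routed paths that visit
\(A\), and every arc of \(\partial A\) carries at most \(D\) routed paths.
The sets \(S_{z,i}\) with \(z\in\cZ_A\) are therefore split into at most
\(2^{i+1}\sigma\theta\) parts.
By \eqref{eq:omega}, these parts contain at least \(2^{i-1}M'\) members of
\(R\), counted with multiplicity.
The parts that are not rich account for at most
\(2^{i+1}\sigma\theta a\le2^{i-2}M'\).
Again the left side of \eqref{eq:rich} is at least \(2^{i-2}M'\).

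In both subcases, \eqref{eq:Mprime} gives
\(2^{i-2}M'\ge2^i\theta r/Q_0\), as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:partition}]
For each constructed \(\Theta\)-family, sample its members pairwise
independently with a common probability in \([1/(8\Theta),1/(4\Theta)]\).
Affine maps over a finite field of characteristic two provide a sample
space of polynomial size.
From each sampled set, remove the terminals that lie in another sampled
set.
The nonempty remainders, together with singletons for all other terminals,
form a partition with the required size bounds.
List the partition for every point of the sample space.

Note that \(Q=32Q_0\).
A rich exceptional set gives (b).
Otherwise take a family satisfying \eqref{eq:rich}.
Given that \(T\) is sampled, each of its terminals is removed with
probability at most \(1/4\).
By Markov's inequality, at least half of \(T\cap R\) remains with
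conditional probability at least \(1/2\).
The expected number of members of \(R\) in blocks containing at least
\(a/2\) members of \(R\) is thus at least
\[
  \frac1{8\Theta}\cdot\frac12\cdot\frac12\cdot\frac{\Theta r}{Q_0}
  =\frac rQ.
\]
Some listed partition attains this value, which gives (a).
\end{proof}

\section{Approximating Partial Path Interception}
\label{sec:ppi}

By Lemma~\ref{lem:test}, an unroutable terminal set yields a cut of low
cost per terminal.
We first find such a set of bounded size and then apply a greedy argument.

\subsection{Finding an Unroutable Set}
\label{subsec:unroutable}

Put
\begin{equation}
  b:=\lceil n^{1/4}\rceil,
  \qquad
  \rho:=2Q^2b.
  \label{eq:rho}
\end{equation}

\begin{proposition}[Unroutable-set search]
\label{prop:search}
Let \(1\le k\le n\), and suppose that some \((k/\rho)\)-thin set contains
\(k\) terminals.
Then an unroutable set of at most \(k\) terminals can be found in
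polynomial time.
\end{proposition}

\begin{proof}
Let \(R\) be such a set of \(k\) terminals, and put
\[
  \sigma:=\frac k\rho,\qquad
  D:=\Bigl\lceil\frac nk\Bigr\rceil,\qquad
  \Gamma:=\frac{4n}{k^2},\qquad
  \lambda:=\frac b\sigma.
\]
These parameters satisfy
\begin{equation}
  \frac{2D}k\le\Gamma,\qquad
  k\lambda=2Q^2b^2,\qquad
  \frac{\lambda^2}\Gamma=\frac{Q^4b^4}n\ge Q^4,\qquad
  Q^h>n.
  \label{eq:parameters}
\end{equation}

The procedure below applies the routing test only to sets of at most \(k\)
terminals, and it stops when a test fails.
It makes \(O(h)\) choices, each of a listed partition, an exceptional set,
a terminal, or an arc.
The algorithm tries all sequences of choices.
We assume that no test fails and exhibit choices that lead to a
contradiction.

\smallskip\noindent
\emph{Selection steps.}
Suppose that a set \(W\) is divided into \emph{chunks} of at most \(k\)
terminals.
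Merge chunks into groups until no two groups have total size at most
\(k\).
At most \(\max\{1,2|W|/k\}\) groups remain.
Route them, choose an arc \(e\), and output \(X:=W[e]\).
By Lemma~\ref{lem:select}, \(X\) meets each chunk at most once.
For any prescribed \(R'\subseteq R\) meeting \(W\), some choice of \(e\)
gives
\begin{equation}
  |X|\le\max\{1,2|W|/k\},
  \qquad
  |X\cap R'|\ge|W\cap R'|/\sigma.
  \label{eq:step}
\end{equation}

\smallskip\noindent
\emph{Rows.}
Split \(U\) into at most \(D\) groups of at most \(k\) terminals, route
them, and apply Theorem~\ref{thm:partition} with \(\beta=D\).
All exceptional sets are empty, so outcome (a) holds.
Choose that partition and call its blocks \emph{rows}.
There is a set \(R_1\subseteq R\) with \(|R_1|\ge k/Q\) such that every row
meeting \(R_1\) contains at least \(\rho/Q\ge b\) members of \(R_1\).

\smallskip\noindent
\emph{Case 1: \(D\le k\).}
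Start with \(W_0:=U\).
For \(i=0,\ldots,h\), obtain \(X_i\) from \(W_i\) by a selection step whose
chunks are rows, with \(R'=R_1\).
Let \(W_{i+1}\) be the union of the rows meeting \(X_i\).
Since the members of \(X_i\) lie in distinct rows, \eqref{eq:step} gives
\[
  |X_i\cap R_1|\ge p_i:=b\lambda^i,\qquad
  |X_0|\le\frac k2\Gamma,\qquad
  |X_{i+1}|\le\max\{1,\Gamma|X_i|\}.
\]
We have \(p_0=b>1\).
Suppose that \(p_0,\ldots,p_i>1\).
Then each of \(X_0,\ldots,X_i\) has more than one member, so
\eqref{eq:parameters} gives
\[
  p_i\le|X_i|\le\frac k2\Gamma^{i+1}
  \le\frac k2\cdot\frac{\lambda^{2i+2}}{Q^{4(i+1)}}
  =\frac{p_i\,p_{i+1}}{Q^{4i+2}}.
\]
Thus \(p_{i+1}\ge Q^{4i+2}>1\).
By induction, \(|X_h|\ge p_h\ge Q^{4h-2}>n\), which is impossible.

\smallskip\noindent
\emph{Case 2: \(D>k\).}
Now \(\Gamma>4\), \(\lambda>Q^2\), and \(\sigma<b\).
It suffices to construct a set \(X\) and a real \(p\) with
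\begin{equation}
  |X|\le p^2,\qquad |X\cap R|\ge p,\qquad \sigma<p\le b.
  \label{eq:win}
\end{equation}
Indeed, a selection step on \(X\) with singleton chunks would then give
\(p\le\max\{\sigma,2p^2/\rho\}<p\).

List \(U\) row by row, cut the list into at most \(D\) consecutive groups
of \(k\) terminals (the last possibly smaller), and route them.
Each row meets at most \(D/k+2\le\Gamma\) groups.
Apply Theorem~\ref{thm:partition} with
\[
  \beta:=\frac k{2\sigma^2}=\frac\rho{2\sigma}\ge1,
\]
and consider its conclusion for \(R_1\).
Here \(|R_1|/(\sigma Q)\ge\rho/Q^2=2b\).
An exceptional set has size less than \(D/\beta\le4n/\rho^2\le b^2\).
Outcome (b) therefore gives \eqref{eq:win} with \(p=b\).

In outcome (a), call the blocks \emph{columns}.
A row and a column share at most
\begin{equation}
  \Gamma\lceil\beta\rceil\le\Gamma k/\sigma^2
  \label{eq:cross}
\end{equation}
terminals.
There is a set \(R_2\subseteq R_1\) with \(|R_2|\ge|R_1|/Q\) that meets at
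most \(|R_2|/(2b)\) columns.
It meets at most \(|R_1|Q/\rho\le|R_2|/(2b)\) rows.
While some row or column contains at least one but fewer than \(b\)
remaining members of \(R_2\), discard those members.
Fewer than \(|R_2|\) terminals are discarded.
We obtain a nonempty set \(R'\) such that every row or column meeting
\(R'\) contains at least \(b\) of its members.

Let \(\Pi_i\) be the row partition for even \(i\) and the column partition
for odd \(i\).
Let \(j\ge0\) be least with \(\lambda^j>\sigma\).
Then \(j\le h\), and \(\lambda^j\le\max\{1,\lambda\sigma\}=b\).
We construct \(X_0,\ldots,X_j\) with
\[
  |X_i|\le\Gamma^i,\qquad |X_i\cap R'|\ge\lambda^i,
\]
such that, for \(i<j\), the members of \(X_i\) lie in distinct blocks of
\(\Pi_i\).

Choose \(X_0\) to be a single member of \(R'\).
For \(i<j\), let \(W_i\) be the union of the blocks of \(\Pi_i\) meeting
\(X_i\).
Then \(|W_i|\le D\Gamma^i\) and \(|W_i\cap R'|\ge b\lambda^i\).
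If \(i+1<j\), use the intersections of \(W_i\) with the blocks of
\(\Pi_{i+1}\) as chunks.
By \eqref{eq:cross}, their sizes are at most
\[
  \Gamma^{i+1}k/\sigma^2\le\lambda^{2(i+1)}k/\sigma^2\le k.
\]
If \(i+1=j\), use singleton chunks.
In either case, a selection step produces a set \(X_{i+1}\) with the
required properties.
Finally, \(X_j\) satisfies \eqref{eq:win} with \(p=\lambda^j\).
\end{proof}

\subsection{The Acyclic Guarantee}

\begin{theorem}[Rooted cuts in acyclic multigraphs]
\label{thm:acyclic}
On acyclic multigraphs, the rooted problem has a deterministic
polynomial-time \(O(n^{1/4+2/h}\log^{2h+3}m)\)-approximation.
\end{theorem}

\begin{proof}
The case \(n\le1\) is a minimum-cut problem.
If the optimum is zero, return the vertices that cannot reach \(q\).
Otherwise replace every arc by \(n\) copies, and try every value
\(n\le s\le nm\) for the new optimum.
We analyze the correct value and return the cheapest feasible output.

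Start with demand \(k=t\).
While \(k>0\), put \(\theta:=\lceil\rho s/k\rceil\le2\rho s/k\).
Since \(\rho\) is polynomial in \(n\) and \(\Lambda\), one value
\(\Lambda=O(\log m)\) satisfies \(\Lambda\ge1+72\ln(n\theta)\) in all
rounds.
The optimal set is \((k/\rho)\)-thin and contains at least \(k\) of the
remaining terminals.
Proposition~\ref{prop:search} and Lemma~\ref{lem:test} give a set
\(S\not\ni q\) and a nonempty set \(Y\subseteq S\) of at most \(k\)
remaining terminals with
\[
  |\partial S|<\theta|Y|\le2\rho s\,\frac{|Y|}k.
\]
Remove \(Y\) from the terminal set and decrease \(k\) by \(|Y|\).

The union of the sets \(S\) is feasible.
The fractions \(|Y|/k\) sum to at most \(1+\ln n\), so at most
\(2\rho s(1+\ln n)\) arcs leave the union.
The ratio follows from \eqref{eq:KQ} and \eqref{eq:rho}.
\end{proof}

\begin{corollary}[Weighted PPI]
\label{cor:ppi}
For every fixed \(\varepsilon\in(0,1)\), PPI on DAGs with \(N\) vertices,
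\(n\) terminals, and nonnegative rational costs has a deterministic
polynomial-time
\(O(n^{1/4+\varepsilon}\log^{O(1/\varepsilon)}N)\)-approximation.
\end{corollary}

\begin{proof}
Split each non-sink vertex \(v\) into an arc
\(v^{\mathrm{in}}\to v^{\mathrm{out}}\) of cost \(c(v)\), and give the
original arcs infinite cost.
Use the sink as the root and the in-copies of the terminals as terminals.
A finite cut containing \(t\) terminals gives a feasible deletion set of
the same cost.
Conversely, the vertices that cannot reach the sink after a feasible
deletion form a feasible cut of no greater cost.
Apply Lemma~\ref{lem:rounding} and Theorem~\ref{thm:acyclic} with
\(h=\lceil3/\varepsilon\rceil\).
The ratio is at most the number of vertices except on instances of bounded
order, which are solved by enumeration.
\end{proof}

\section{Cuts of Prescribed Size in General Digraphs}
\label{sec:general}

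In a DAG, intersecting a set with a final interval of a topological order
creates no new outgoing arc, so an oversized set can be trimmed.
We now construct an order of a general multigraph \(G=(V,E)\), of size
\(m\), whose backward arcs can be controlled.

\subsection{An Order with Controlled Backward Arcs}

We use the directed, vertex-weighted sparsest-cut algorithm of
\citet{lr1999}.
Given nonnegative integer vertex weights \(w\), it finds in deterministic
polynomial time a set \(S\) that minimizes
\[
  \frac{|\partial S|}{\min\{w(S),w(V\setminus S)\}}
\]
up to a factor \(O(\log m)\), among sets with positive denominator.

\begin{lemma}[Ordered hierarchy]
\label{lem:order}
In polynomial time one can compute a linear order of \(V\) and nested
partitions of \(V\) into intervals, called \emph{cells} of levels
\(0,\ldots,h\), with the following properties.
The cells of level zero are singletons.
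Both ends of every backward arc lie in a common cell; the least level of
such a cell is the \emph{level} of the arc.
For a cell \(\tau\) of level \(i\ge1\), let \(w_\tau(v)\) be the number of
backward arcs of level \(i\) incident with \(v\) if \(v\in\tau\), and zero
otherwise.
Then every \(S\subseteq V\) satisfies
\begin{equation}
  \sum_\tau\min\{w_\tau(S),w_\tau(V\setminus S)\}\le\kappa|\partial S|,
  \qquad
  \kappa=O(m^{1/h}\log^2m).
  \label{eq:hierarchy}
\end{equation}
Here cells of different levels are regarded as distinct.
\end{lemma}

\begin{proof}
Put \(E_1:=E\) and \(\varphi:=1/(4m^{1/h}\log_2(2m))\).
For \(i=1,\ldots,h\), weight each vertex by its degree in \(E_i\), and
build an ordered partition \(\cP_i\), starting from the single part \(V\).
Apply the sparsest-cut algorithm to the subgraph induced by a part \(P\)
with at least two vertices of positive weight.
If it returns a set \(S\) of ratio at most \(\varphi\), replace \(P\) by
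\(P\setminus S\) followed by \(S\).
Continue until no part is split.
Let \(E_{i+1}\) be the set of arcs going from a later part of \(\cP_i\) to
an earlier one.

Each unit of weight lies on the lighter side of at most \(\log_2(2m)\)
splits.
Hence
\[
  |E_{i+1}|\le\varphi\cdot2|E_i|\log_2(2m)=\frac{|E_i|}{2m^{1/h}},
\]
and \(E_{h+1}=\varnothing\).
Inside every final part, all cuts have ratio \(\Omega(\varphi/\log m)\).
Since the parts are disjoint, every \(S\) satisfies
\begin{equation}
  \sum_{P\in\cP_i}
  \min\{\deg_{E_i}(P\cap S),\deg_{E_i}(P\setminus S)\}
  \le O(\varphi^{-1}\log m)\,|\partial S|.
  \label{eq:parts}
\end{equation}

Order the vertices lexicographically by their parts in
\(\cP_h,\ldots,\cP_1\), breaking ties arbitrarily.
A cell of level \(i\ge1\) is a maximal set of vertices that share their
parts in all of \(\cP_i,\ldots,\cP_h\).
Since \(E_{h+1}\) is empty, every backward arc lies within a cell of level
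\(h\).
A backward arc of level \(i\ge2\) goes backward in \(\cP_{i-1}\).
Thus every backward arc of level \(i\) belongs to \(E_i\).
Refining the parts to cells and decreasing the weights cannot increase the
left side of \eqref{eq:parts}.
Summing over \(i\) proves \eqref{eq:hierarchy}.
\end{proof}

\subsection{Rooted Cuts in the Presence of Cycles}

\begin{proposition}[Rooted cuts in arbitrary multigraphs]
\label{prop:rooted}
The rooted problem has a deterministic polynomial-time
\(O(n^{1/4}m^{4/h})\)-approximation.
\end{proposition}

\begin{proof}
Following \citet{hjs2026}, build a DAG \(H_\tau\) for each cell \(\tau\) of
Lemma~\ref{lem:order}.
For a cell \(\{v\}\) of level zero, it is a single copy of \(v\).
The \emph{concatenation} of several cells of one level is the disjoint
union of their DAGs with the following additional arcs.
For each arc \(u\to v\) of \(G\) from an earlier cell to a later one, join
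every copy of \(u\) to every copy of \(v\).

For a cell \(\tau\) of level \(i\ge1\), take two copies of the
concatenation of its subcells of level \(i-1\), and a new \emph{hub}.
Each copy of \(v\) in the first concatenation has \(w_\tau(v)\) arcs to the
hub.
Each copy of \(v\) in the second has \(w_\tau(v)\) arcs from the hub.
Let \(H\) be the concatenation of all cells of level \(h\).
For each terminal \(u\), add a terminal \(\hat u\) with \(m\) arcs to each
copy of \(u\).
Add a root \(\hat q\) with \(m\) arcs from each copy of \(q\).
The result is acyclic and has polynomial size, since every vertex has
\(2^h\) copies.

For \(Y\subseteq U\), let \(g(Y)\) be the minimum size of a cut separating
\(Y\) from \(q\) in \(G\).
Let \(\hat g(Y)\) be the corresponding value in \(H\).
We claim that
\begin{equation}
  g(Y)\le\hat g(Y)\le(4^h+2^h\kappa)\,g(Y).
  \label{eq:projection}
\end{equation}

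For the upper bound, let \(S\) attain \(g(Y)\).
Take all copies of members of \(S\), the terminals \(\hat u\) with
\(u\in Y\), and all hubs of the cells \(\tau\) with
\(w_\tau(S)\ge w_\tau(V\setminus S)\).
At most \(4^h|\partial S|\) copied arcs leave this set.
By \eqref{eq:hierarchy}, at most \(2^h\kappa|\partial S|\) hub arcs leave
it.

For the lower bound, lift a path inside a cell \(\tau\) to a path of
\(H_\tau\) between copies of its ends, by induction on the level \(i\).
If the path has no backward arc of level \(i\), it visits the subcells in
increasing order.
Lift its portions and join them in the first concatenation.
Otherwise, lift the portion before its first backward arc of level \(i\)
to the first concatenation.
Lift the portion after its last such arc to the second concatenation, and
join the two through the hub.
The \(w_\tau(v)\) parallel hub arcs at a copy of \(v\) can be indexed by the
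backward arcs of level \(i\) at \(v\); use those indexed by the first and
last such arcs of the path.

Every path of \(G\) visits the cells of level \(h\) in increasing order, so
it lifts to \(H\).
Arc-disjoint paths have arc-disjoint lifts.
There are at most \(m\) paths in an arc-disjoint family from \(Y\) to
\(q\), so their lifts extend to the new terminals and root.
Menger's theorem gives \eqref{eq:projection}.

Apply Theorem~\ref{thm:acyclic} to \(H\), let \(Y\) correspond to the
terminals in its output, and return a set attaining \(g(Y)\).
The ratio is \(O(\kappa n^{1/4+2/h}\log^{2h+3}m)=O(n^{1/4}m^{4/h})\).
\end{proof}

Reversing all arcs and complementing the solution gives the same ratio for
the \emph{reverse problem}: minimize \(|\partial S|\) over the sets that
contain a given non-terminal vertex and at most \(k\) terminals.

\subsection{Controlling the Size from Both Sides}

Trimming a set at one position of the order cuts backward arcs of at most
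\(h\) cells.
By \eqref{eq:hierarchy}, a cheap set nearly contains or nearly avoids the
weight of each cell.
If the weight of a cell can be enclosed with few extra terminals, we
enclose it after trimming.
All other cells act as the sink of a rooted problem.

\begin{theorem}[Two-sided size control]
\label{thm:window}
Fix a rational \(\delta\in(0,1)\).
Given a multigraph and an integer \(1\le k\le n\), one can find in
deterministic polynomial time a set \(Y\) with
\[
  (1-\delta)k\le\|Y\|\le k,
  \qquad
  |\partial Y|\le O(n^{1/4}m^{6/h})
  \max\Bigl\{1,\min_{\|S\|=k}|\partial S|\Bigr\}.
\]
\end{theorem}

\begin{proof}
Let \(S^*\) attain the minimum, and guess
\(c_*:=\max\{1,|\partial S^*|\}\).
Compute the hierarchy of Lemma~\ref{lem:order}.
Below, all cells have positive level.
Take \(\kappa\) to be an integer, and let \(\alpha=O(n^{1/4}m^{4/h})\) be a
positive integer bounding the ratio of Proposition~\ref{prop:rooted} on
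multigraphs of size at most \(3m+1\).
Put
\[
  \eta:=\frac\delta h,\qquad
  B:=(1+\kappa)c_*,\qquad
  \xi:=\frac{\alpha B}{\eta k},\qquad
  B':=B+\xi k=O(\alpha B).
\]

\smallskip\noindent
\emph{Enclosures.}
For a family \(\cT\) of cells, define
\[
  F_\cT(S):=|\partial S|+\sum_{\tau\in\cT}w_\tau(V\setminus S),
  \qquad
  \Phi_\cT(S):=F_\cT(S)+\xi\|S\|.
\]
The value \(F_\cT(S)\) is the cut size of \(S\cup\{s\}\) after adding a
vertex \(s\) with \(\sum_{\tau\in\cT}w_\tau(v)\) arcs to each \(v\).
At most \(2m\) arcs are added.
The function \(\Phi_\cT\) is submodular.
Let \(S(\cT)\) be its unique inclusion-minimal minimizer, which is found by
one minimum-cut computation.

These sets are monotone in \(\cT\).
To see this, let \(\cT\subseteq\cT'\), \(S=S(\cT)\), and \(S'=S(\cT')\).
The function \(\Phi_{\cT'}-\Phi_\cT\) is nonincreasing under inclusion, so
optimality of \(S'\) gives \(\Phi_\cT(S')\le\Phi_\cT(S\cup S')\).
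Submodularity then gives \(\Phi_\cT(S\cap S')\le\Phi_\cT(S)\), and
minimality gives \(S\subseteq S'\).

Let \(\cT^*:=\{\tau:w_\tau(S^*)\ge w_\tau(V\setminus S^*)\}\).
For \(\cT\subseteq\cT^*\), inequality \eqref{eq:hierarchy} gives
\(F_\cT(S^*)\le B\).
Comparing \(S(\cT)\) with \(S^*\) yields
\begin{equation}
  F_\cT(S(\cT))\le B',
  \qquad
  \|S(\cT)\|\le k+B/\xi\le(1+\eta)k.
  \label{eq:enclosure}
\end{equation}

\smallskip\noindent
\emph{Light and heavy cells.}
Write \(\cT+\tau\) for \(\cT\cup\{\tau\}\).
Call \(\tau\) \emph{light} for \(\cT\) if
\[
  F_{\cT+\tau}(S(\cT+\tau))\le B'
  \quad\text{and}\quad
  \|S(\cT+\tau)\|\le\|S(\cT)\|+\eta k,
\]
and \emph{heavy} otherwise.
Starting from \(\cT=\varnothing\), repeatedly add a heavy member of
\(\cT^*\).
By \eqref{eq:enclosure}, each addition increases \(\|S(\cT)\|\) by more
than \(\eta k\), and there are at most \(1+1/\eta\) additions.
Thus there is a family \(\cT\subseteq\cT^*\) of constant size for which
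every member of \(\cT^*\) is light.
Guess this family, and put \(S_0:=S(\cT)\).

\smallskip\noindent
\emph{Case 1: \((1-\delta)k\le\|S_0\|\le k\).}
Return \(S_0\), whose cut size is at most \(B'\).

\smallskip\noindent
\emph{Case 2: \(\|S_0\|>k\).}
Apply the algorithm for the reverse problem to \(F_\cT\), with the bound
\(k\).
Since \(S^*\) is feasible, it returns \(Y\subseteq V\) with \(\|Y\|\le k\)
and \(F_\cT(Y)\le\alpha B=\xi\eta k\).
From \(\Phi_\cT(S_0)\le\Phi_\cT(Y)\), we obtain
\(\|Y\|\ge\|S_0\|-\eta k>(1-\delta)k\).
Return \(Y\).

\smallskip\noindent
\emph{Case 3: \(\|S_0\|<(1-\delta)k\).}
Add to \(G\) a root with \(\sum_{\tau\text{ heavy}}w_\tau(v)\) arcs from
each vertex \(v\).
The cut size of \(S\subseteq V\) becomes
\[
  F'(S):=|\partial S|+\sum_{\tau\text{ heavy}}w_\tau(S).
\]
No heavy cell belongs to \(\cT^*\), so \(F'(S^*)\le B\) by
\eqref{eq:hierarchy}.
Proposition~\ref{prop:rooted} gives \(X\subseteq V\) with \(\|X\|\ge k\)
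and \(F'(X)\le\alpha B\).

Let \(I\) be the shortest final interval of the order for which
\((X\cap I)\cup S_0\) has at least \((1-\delta)k\) terminals.
Then \(I\) is nonempty, and this set has exactly
\(\lceil(1-\delta)k\rceil\) terminals.
Let \(\tau_1,\ldots,\tau_h\) be the cells of levels \(1,\ldots,h\)
containing the first vertex of \(I\).
Return
\[
  Y:=(X\cap I)\cup S_0\cup
  \bigcup_{i:\ \tau_i\text{ light}}S(\cT+\tau_i).
\]
By monotonicity, each set in the last union adds at most \(\eta k\)
terminals to \(S_0\).
Hence
\[
  (1-\delta)k\le\|Y\|
  \le\lceil(1-\delta)k\rceil+\lfloor\delta k\rfloor=k.
\]

Consider an arc \(u\to v\) of \(\partial Y\) that leaves none of \(X\),
\(S_0\), and the sets \(S(\cT+\tau_i)\) in the union.
Then \(u\in X\cap I\) and \(v\in X\setminus I\), so the arc is backward.
Let \(i\) be its level.
The cell of level \(i\) containing \(u\) and \(v\) is an interval, so it
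contains the first vertex of \(I\) and equals \(\tau_i\).
If \(\tau_i\) is heavy, the arc is counted at its tail by
\(w_{\tau_i}(X)\).
If \(\tau_i\) is light, it is counted at its head by
\(w_{\tau_i}(V\setminus S(\cT+\tau_i))\).
Therefore
\begin{align*}
  |\partial Y|
  &\le F'(X)+F_\cT(S_0)
   +\sum_{i:\ \tau_i\text{ light}}F_{\cT+\tau_i}(S(\cT+\tau_i))\\
  &\le\alpha B+(h+1)B'.
\end{align*}

In all three cases the cut size is \(O(\alpha B)=O(n^{1/4}m^{6/h})\,c_*\).
There are polynomially many guesses \((c_*,\cT)\).
Try them all, and return the cheapest output satisfying the size
constraint.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may decrease \(\delta\) to a rational number.
Apply Theorem~\ref{thm:window} with \(h=\lceil108/\varepsilon\rceil\) to
each multigraph of Lemma~\ref{lem:rounding}, and return the output of
least original cost.
Since \(m\le N^9\), the ratio in Theorem~\ref{thm:window} is
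\(O(n^{1/4}N^{\varepsilon/2})\).
This is at most \(N\) unless \(N\) is bounded, in which case we enumerate
all sets.
If the optimum is finite, Lemma~\ref{lem:rounding} with
\(\mathcal F=\{S:\|S\|=k\}\) gives the cost bound.
Otherwise the cost bound is vacuous.
\end{proof}

\section{Small-Set Expansion and Conditional Optimality}
\label{sec:sse}

\begin{corollary}[Small-set expansion without size violation]
\label{cor:sse}
Fix \(\varepsilon>0\).
For each function \(f\) below, with nonnegative rational costs, the problem
\(\min_{1\le|S|\le k}f(S)/|S|\) has a deterministic polynomial-time
approximation with the stated ratio.
The output has at most \(k\) vertices.
\begin{enumerate}[label=\textup{(\roman*)}]
\item The cost of \(\cN(S)\) in an \(n\)-vertex graph:
\(O(n^{1/4+\varepsilon})\).
\item The cost of \(\partial S\) in an \(n\)-vertex digraph:
\(O(n^{1/4+\varepsilon})\).
\item The cost of the hyperedges meeting both \(S\) and its complement, in
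a hypergraph with \(n\) vertices and \(M\) hyperedges:
\(O(n^{1/4}(n+M)^\varepsilon)\).
\end{enumerate}
\end{corollary}

\begin{proof}
We construct a digraph whose terminals are the original vertices and in
which \(f(S)\) is the least cut cost of a set with terminal part \(S\).
For (ii), use the input digraph.
For (i), add a vertex \(v'\) for each \(v\), an arc \(v'\to v\) of cost
\(c(v)\), and an infinite-cost arc \(u\to v'\) for each neighbor \(u\) of
\(v\).
For (iii), add an arc \(e'\to e''\) of cost \(c(e)\) for each hyperedge
\(e\), with infinite-cost arcs \(v\to e'\) and \(e''\to v\) for all
\(v\in e\).

Apply Theorem~\ref{thm:main} with \(\delta=1/2\) to every size
\(k'\le k\), and return the terminal part with the best ratio.
When \(k'\) is the size of an optimal set, the terminal part has between
\(k'/2\) and \(k'\) vertices.
This loses a further factor of at most two.
\end{proof}

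Minimum \(k\)-union asks for \(k\) of \(n\) given sets with the smallest
union.
The Hypergraph Dense-vs-Random conjecture (HDvR) is Conjecture~1.5 of
\citet{cdm2017}, and it concerns hypergraphs of constant rank.
We use the consequence derived there: for every \(\varepsilon\in(0,1/4)\),
minimum \(k\)-union on \(n\) sets of some constant size has no
polynomial-time \(O(n^{1/4-\varepsilon})\)-approximation.
The greedy passage from expansion to union below is also theirs.

\begin{proposition}[Conditional optimality]
\label{prop:lower}
Assume HDvR, and fix \(\varepsilon\in(0,1/4)\).
Then SSVE on \(N\)-vertex graphs has no polynomial-time
\(O(N^{1/4-\varepsilon})\)-approximation.
For every fixed \(\delta\in(0,1)\), the factor in Theorem~\ref{thm:main}
cannot be replaced by \(O(N^{1/4-\varepsilon})\).
\end{proposition}

\begin{proof}
Take \(n\) sets of constant size, with union \(\Omega\), so that
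\(|\Omega|=O(n)\).
Form their incidence graph.
Add a clique of \(|\Omega|+k\) vertices, and join it completely to
\(\Omega\).
The graph has \(O(n)\) vertices.

A set of at most \(k\) vertices that meets \(\Omega\) or the clique has at
least \(|\Omega|\) outside neighbors.
Its expansion is therefore no better than that of any \(k\) input sets.
An \(\alpha\)-approximation for SSVE thus gives a nonempty family \(Y\) of
at most \(k\) input sets whose union has size at most
\(\alpha\,\OPT\,|Y|/k\).
Remove \(Y\), decrease \(k\) by \(|Y|\), and repeat.
The optimum does not increase, so the result is an
\(\alpha(1+\ln n)\)-approximation for minimum \(k\)-union.
This proves the first statement.

The second follows from the reduction in Corollary~\ref{cor:sse}(i), which
doubles the number of vertices and loses a factor \(1/(1-\delta)\).
\end{proof}

\section{Discussion and Conclusion}
\label{sec:discussion}

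\paragraph*{Scope}
The algorithms are unconditional.
Their running times are polynomial for fixed \(\varepsilon\) and
\(\delta\), with large degrees that we have not optimized.
The ratios are worst-case bounds over \(k\); earlier algorithms have better
ratios for some ranges of \(k\).
Optimality of the exponent rests on HDvR, an average-case conjecture.

\paragraph*{Open problems}
Exact size cannot be enforced in general digraphs, but this obstruction
does not apply to hypergraphs.
Minimum hypergraph bisection has an
\(\widetilde O(\sqrt n)\)-approximation \citep{rss2018}, and our results do
not improve that ratio.
It is also open whether the dependence on \(N\) in
Corollary~\ref{cor:ppi} can be removed.
It enters through the entropy bound in Lemma~\ref{lem:mixing}.

\paragraph*{Conclusion}
Directed cuts with a two-sided size window reduce to partial path
interception, with a loss of \(N^\varepsilon\).
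Interception can in turn be approximated with the same exponent as its
depth-two special case, minimum \(k\)-union.
Under HDvR, the approximation exponent of small-set vertex expansion is
therefore exactly \(1/4\).

\end{document}
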